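# Hierarchy of Query Complexity for Quantum Ensembles and the Cost of Robust Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing ensembles of quantum states is expensive because a sampler rarely returns the same state twice. We ask how much of this cost remains when the generating circuits can be run coherently and inverted. For uniform ensembles of $N$ states and fixed $k$, estimating the order-$k$ maximum mean discrepancy (MMD-$k$) to small constant accuracy takes $\Theta(N^{\alpha_k})$ queries, where $\alpha_k=(2^{k-1}-1)/(2^k-1)<1/2$. In fixed dimension, every continuous distance falls on one of these levels, at all but countably many nontrivial accuracies. Our main result is that robust discrimination lies polynomially above all of them. For uniform pure-state ensembles, deciding whether two ensembles share most of their states or are far apart in Wasserstein distance takes $N^{3/4\pm o(1)}$ queries. The upper bound holds in every dimension. The lower bound holds once the dimension exceeds a constant multiple of $\log N$, and it also applies to estimating the Wasserstein distance. The query lower bounds all follow from one theorem that transfers adversary bounds from classical strings to quantum ensembles.

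## I. Introduction

A generative quantum model prepares an entangled state, measures part of it, and outputs the remainder together with the measurement record [2]. Training or certifying the model requires a distance between the resulting labeled ensemble and a target. Yao, Li, Chen and Zhuang [1] showed that more discriminating distances cost more. With $N$ labels, MMD-$k$ needs $\Theta(N^{1-1/k})$ samples, while the Wasserstein distance needs nearly $N$ samples in large fixed dimension. Measured in samples, the Wasserstein distance sits at the limit of the MMD-$k$ exponents.

These bounds count the waiting time for a repeated label. Someone who holds the circuit need not wait: the measurement can be deferred and the circuit inverted, so that a chosen record is amplified. This leaves open whether the tradeoff between discriminative power and cost is intrinsic or a consequence of passive sampling.

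**Our contributions.** We show that the tradeoff survives coherent access and acquires a new gap. All results concern uniform weights and count queries to the generating circuits.

First, for fixed $k$ and small $\epsilon\ge1/N$, estimating MMD-$k$ to error $\epsilon$ costs $N^{\alpha_k}\epsilon^{-(1-\alpha_k)}$ queries, up to logarithmic factors (Theorem 2). Here
$$\alpha_k=\frac{2^{k-1}-1}{2^k-1}=0,\ \tfrac13,\ \tfrac37,\ \tfrac7{15},\ \ldots\ \longrightarrow\ \tfrac12 .$$

Second, the hierarchy is not specific to MMD-$k$. In fixed dimension, every continuous distance at a generic fixed accuracy has an integer level $k$, which determines both its sample and its query complexity (Theorem 3).

Third, the hierarchy stops short of robust discrimination, the task of separating pure ensembles that mostly coincide from ensembles that are far apart. In dimension at least a constant times $\log N$, this task has query exponent exactly $3/4$ (Theorems 4 and 5). Any distance that performs it is therefore polynomially more expensive than every fixed-order MMD-$k$.

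**Related works.** *Ensembles and postselection.* Refs. [1,3,4] give sample lower bounds for labeled ensembles. We reuse the polygon states and rotated designs of Ref. [1]. Wang [5] applies amplitude amplification to postselection, which costs $O(\sqrt N)$ queries per copy in our setting.

*Multicollisions.* The exponent $\alpha_k$ is that of finding a $k$-collision in a random function [6], and it also arises in property testing [7]. Kayal, Magniez, Sen and Szabó [8] recently derived $\Omega(N^{\alpha_k})$ query bounds for testing classical inputs by moment matching. The case $D=1$ of our Theorem 1 is the counterpart of that result for state-preparation oracles, and the underlying principle is not ours. The dependence on accuracy and the exponent $3/4$ both require general $D$.

*Query techniques.* Our lower bound combines a variant of Zhandry's compressed oracle [9] with the adversary method [19]. It parallels hardness amplification for approximate degree [10]. The exponent $3/4$ is also the large-$k$ limit for $k$-distinctness [11]. Our algorithms draw on parallel amplitude estimation [12], spectral gap amplification [13], state preparation along a path [14], and a statistical-distance estimator [15].

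## II. Preliminary: Quantum Ensembles and Distance Metrics

An ensemble $\mathcal E=\{(1/N,\rho_x)\}_{x=1}^N$ consists of states on $\mathbb C^d$. Unlike Ref. [1], we allow repeated states. We identify $\mathcal E$ with its empirical measure and write $\mathrm{TV}$ for total variation distance. Thus $\mathrm{TV}(\mathcal E,\mathcal F)\le\eta$ means that, after relabeling, the ensembles differ on at most $\eta N$ labels.

For a measure $\mu$ on states, let $M_k(\mu)=\int\rho^{\otimes k}d\mu$. The MMD-$k$ distance [1] is
$$\mathcal D^{(k)}(\mathcal E,\mathcal F)=\operatorname{Tr}\big[(M_k(\mathcal E)-M_k(\mathcal F))^2\big].$$
For pure states, $\operatorname{dist}(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2}$ is a metric. The Wasserstein distance $W$ is the optimal transport cost for $\operatorname{dist}^2$, so $W\le\mathrm{TV}$.

**Definition 1 (Robust discrimination).** Fix $\eta\in(0,1/2)$. Given two pure ensembles, decide whether $\mathrm{TV}(\mathcal E,\mathcal F)\le\eta$ or $W(\mathcal E,\mathcal F)\ge1-\eta$, promised that one of these holds.

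This is a finite-accuracy form of full discriminative power. It asks a loss function to tolerate a few wrong states and to detect an ensemble that is wrong almost everywhere.

## III. Query and Measurement Setup

**Definition 2 (Generator).** A generator of $\mathcal E$ is a unitary $U$ that maps a known state $|\varnothing\rangle$ to
$$|\Psi\rangle=N^{-1/2}\sum_x|x\rangle|z_x\rangle,$$
where $z_x$ purifies $\rho_x$. A query is one controlled application of $U$ or $U^\dagger$.

An algorithm must succeed with probability at least $8/9$ for every generator. Other gates and quantum memory are free. Measuring the label of $\Psi$ gives one sample in the sense of Ref. [1].

For lower bounds, we take $\varnothing$ orthogonal to the label space and use the generator
$$U_z=I-(|\varnothing\rangle-|\Psi\rangle)(\langle\varnothing|-\langle\Psi|).\tag{1}$$

## IV. Query Complexity of Estimating Distance Metrics

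Call a family of probability laws on unit vectors $z\in\mathbb C^m$ **$k$-matched** if they give the same expectation to every polynomial in $(z,\bar z)$ of degree at most $2k-2$. Such a family hides a classical symbol from fewer than $k$ copies. Let $\mathrm{Adv}(f)$ be the negative-weight adversary bound, which equals the quantum query complexity of $f$ up to constants (Appendix A).

**Theorem 1 (Transfer theorem).** Let $(\mu_\sigma)_{\sigma\in\Sigma}$ be a finite $k$-matched family, and let $f$ be a nonconstant partial Boolean function on $\Sigma^N$. Given $s$ in its domain, draw $z_x\sim\mu_{s_x}$ independently. Suppose an algorithm makes $Q$ queries to $U_z$ and, for every such $s$, outputs $f(s)$ with probability at least $8/9$ on average over $z$. Then
$$Q\ge\tfrac1{72}\,N^{\alpha_k}D^{1-\alpha_k},\qquad D=\min\{N,\mathrm{Adv}(f)\}.$$

For large $k$, a classical problem of cost $D$ becomes an ensemble problem of cost at least about $\sqrt{ND}$. The proof is in Appendix B.

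### A. Query complexity of MMD-$k$

**Theorem 2 (MMD-$k$).** Fix $k\ge1$ and let $1/N\le\epsilon\le4^{-k-2}$. Estimating $\mathcal D^{(k)}$ to additive error $\epsilon$ requires
$$\Omega_k\big(N^{\alpha_k}\epsilon^{-(1-\alpha_k)}\big)$$
queries, even for pure qubit ensembles. This bound is attained up to a factor $\operatorname{polylog}N$, for pure or mixed states in any dimension. For fixed $\epsilon$, the complexity is $\Theta(N^{\alpha_k})$.

For example, MMD-2 costs about $N^{1/3}\epsilon^{-2/3}$. This is less than the $N^{1/3}/\epsilon$ given by ordinary amplitude estimation, because many processors can share their queries. The proof is in Appendix C.

### B. Query complexity of general distance metrics

Fix $d$ and a compact set of states on $\mathbb C^d$. Let $\Phi(\mu,\nu)$ be a weakly continuous real function of two probability measures on this set. Define
$$\omega_k=\tfrac12\max\big\{|\Phi(\mu,\nu)-\Phi(\mu',\nu')|:\ M_k(\mu)=M_k(\mu'),\ M_k(\nu)=M_k(\nu')\big\},$$
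with $M_0=1$. This is the error that remains when the $k$-th moments are known exactly. Accuracy $\epsilon\ge\omega_0$ needs no data.

**Theorem 3 (Universality of the hierarchy).** The sequence $\omega_k$ is nonincreasing and tends to zero. For fixed $\epsilon$ with $\omega_k<\epsilon<\omega_{k-1}$, estimating $\Phi(\mathcal E,\mathcal F)$ to error $\epsilon$ takes $\Theta(N^{1-1/k})$ samples or $\Theta(N^{\alpha_k})$ queries.

The proof is in Appendix D. As an example, the mean purity of a fixed subsystem of dimension at least two has $\omega_2=0$ and $\omega_1\ge1/4$. After measuring $m$ qubits with equiprobable outcomes, estimating it to a fixed error below $1/4$ costs $\Theta(2^{m/3})$ queries.

### C. Robust discrimination and Wasserstein distance

**Theorem 4 (Lower bound).** For each $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. For every $\gamma>0$, robust discrimination in dimension $d\ge C_\eta\log N$ requires $\Omega_{\eta,\gamma}(N^{3/4-\gamma})$ queries, even if one ensemble is known. The same bound holds for estimating $W$ to additive error less than $1/2-\eta$.

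**Theorem 5 (Upper bound).** Fix $0\le a<b\le1$. For pure ensembles in any dimension, $N^{3/4}\,2^{O(\sqrt{\log N})}$ queries suffice to distinguish $\mathrm{TV}\le a$ from $W\ge b$. In particular, they suffice for robust discrimination.

The lower bound applies Theorem 1 twice (Appendix E). The algorithm stores copies for about $\sqrt N$ labels in superposition. It exploits the fact that reflecting about this whole collection costs little more than preparing one chosen label (Appendix F).

The dimension assumption in Theorem 4 is needed. If $d=o(\log N)$, a constant-accuracy net of pure states has $N^{o(1)}$ points. Tomography of $N^{o(1)}$ random labels then estimates $W$ with $N^{1/2+o(1)}$ queries.

## V. Conclusion and Discussion

Coherent access lowers the cost of every fixed moment order to below $\sqrt N$ and keeps the orders distinct. In high dimension, robust discrimination stays at $N^{3/4\pm o(1)}$.

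Two questions remain open. Theorem 5 solves a gap problem, so we have not determined whether estimating the value of $W$ costs more than $N^{3/4+o(1)}$. Our algorithms also use uniform weights, and we have not determined the complexity with unknown Born probabilities.

## Appendix A: Standard tools

An operator is a *block* of a unitary if it is obtained by restricting and projecting to known subspaces. A known contraction is a block of a query-free unitary. The map $\xi\mapsto\Psi\otimes\xi$ is a block of one query. Products and averages of blocks are again blocks.

**(T1) Exact amplification [16].** Suppose a projector has known probability $p>0$ in a given state. The normalized projection can be prepared exactly with $O(p^{-1/2})$ phase rotations about the state and the projector.

**(T2) Hamiltonian simulation [17,18].** If $H$ is Hermitian and $H/\kappa$ is a block of $B$, then $O(\kappa|\tau|+\log(1/\delta))$ uses of $B$ implement $e^{i\tau H}$ to error $\delta$. The circuit touches the registers of $B$ only through controlled $B$, $B^\dagger$, and phase rotations about the block subspace.

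**(T3) Kernel projection [18].** Suppose $A$ is a block of $B$ with all nonzero singular values at least $\sigma$. Then $O(\sigma^{-1}\log(1/\delta))$ uses of $B$ implement a NOT controlled on $\ker A$, to error $\delta$.

**(T4) Adversary bound [19].** Let $\Delta_x(s,s')=\mathbf 1[s_x\ne s'_x]$. Define $\mathrm{Adv}(f)$ as the maximum of $\|\Gamma\|$ over real symmetric $\Gamma$ that vanish where $f(s)=f(s')$ and satisfy $\|\Gamma\circ\Delta_x\|\le1$ for all $x$. The bounded-error quantum query complexity of $f$ is $\Theta(\mathrm{Adv}(f))$, with absolute constants. For nonconstant $f$, $\mathrm{Adv}(f)\ge1$.

**(T5) Counting [20].** For $1\le h\le N/4$, distinguishing Hamming weights $\lfloor N/2\rfloor$ and $\lfloor N/2\rfloor+h$ takes $\Omega(N/h)$ quantum queries.

The *lift* of a law on states is the law of the purification matrix $Z=\sqrt\rho\,G$, where $G$ is a Haar-random unitary. For laws on pure states we may instead use $z=e^{i\varphi}\psi$ with a uniform phase.

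**Lemma 1.** Laws with equal $M_{k-1}$ have $k$-matched lifts.

*Proof.* Average a polynomial of degree at most $2k-2$ over $Z\mapsto ZG$, or over the phase. By the first fundamental theorem for the unitary group [21], the result is a polynomial of degree at most $k-1$ in $ZZ^\dagger=\rho$. Its expectation is determined by $M_{k-1}$. ∎

For $1\le D\le N$, put $q=(D/N)^{1-\alpha_k}$ and $T_j=Nq^{2-2^{1-j}}$. Then
$$N=T_0\ge\dots\ge T_k=D,\qquad T_j=Nq\sqrt{T_{j-1}/N},\qquad Nq=N^{\alpha_k}D^{1-\alpha_k}.\tag{2}$$

## Appendix B: Proof of Theorem 1

Defer all measurements, and suppose that $Q<Nq/72$.

*Step 1: A common purification.* Let $F_j\subset L^2(\mu_\sigma)$ be the span of polynomials in $(z,\bar z)$ of degree at most $j$. By matching, the inner product on $F_{k-1}$ does not depend on $\sigma$. Hence every $L^2(\mu_\sigma)$ embeds in
$$\mathcal K=F_{k-1}\oplus\bigoplus_\sigma\big(L^2(\mu_\sigma)\ominus F_{k-1}\big).$$
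Let $P_0=I$, and let $P_j$ project onto $F_{j-1}^\perp$ for $1\le j\le k$. The *levels* are $\Pi_j=P_j-P_{j+1}$ for $j<k$, and $\Pi_k=P_k$.

Define an isometry $Z_\sigma:\mathcal K\to\mathbb C^m\otimes\mathcal K$. On $L^2(\mu_\sigma)$ it multiplies by $z$, and on the complement it tensors with a fixed unit vector. Multiplication by $z$ or $\bar z$ raises degree by at most one, so $\Pi_iZ_\sigma\Pi_j=0$ for $|i-j|\ge2$. On $F_{k-2}$, the map does not depend on $\sigma$. Therefore
$$Z_\sigma-Z_{\sigma'}=(Z_\sigma-Z_{\sigma'})P_{k-1}.\tag{3}$$

Adjoin an environment $\mathcal K^{\otimes N}$, initially in the constant function $1$. Define the isometry and reflection
$$V_s=\frac1{\sqrt2}\Big(|\varnothing\rangle\otimes I-\frac1{\sqrt N}\sum_x|x\rangle\otimes Z_{s_x}^{(x)}\Big),\qquad\mathcal U_s=I-2V_sV_s^\dagger .$$
The environment subspace $\bigotimes_xL^2(\mu_{s_x})$ is invariant, and on it $\mathcal U_s$ is multiplication by $U_z$. Running the algorithm with $\mathcal U_s$ thus reproduces its averaged output law. A control qubit is absorbed by replacing $V_s$ with $|1\rangle\otimes V_s$.

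*Step 2: Few labels reach high levels.* Let $n_j=\sum_xP_j^{(x)}$. Let $\tau_j$ be one plus the largest expectation of $n_j$ over all times and inputs. Let $\varphi$ be the state before a query, and put $\chi=V^\dagger\varphi$, omitting the subscript $s$.

The operator $V$ is a sum of three contractions that change $n_j$ by $-1$, $0$ and $1$. Hence
$$\|n_j^{1/2}\chi\|\le3\|(n_j+1)^{1/2}\varphi\|\le3\sqrt{\tau_j}.\tag{4}$$
For $j\ge1$, the commutator $[P_j,Z]=\Pi_jZ\Pi_{j-1}-\Pi_{j-1}Z\Pi_j$ satisfies $\|[P_j,Z]\xi\|\le\|P_{j-1}\xi\|$. Since the labels $|x\rangle$ are orthogonal,
$$\|(n_jV-Vn_j)\chi\|\le(2N)^{-1/2}\|n_{j-1}^{1/2}\chi\|.$$
With $R=VV^\dagger$, we have
$$\mathcal Un_j\mathcal U-n_j=-2(R^\perp n_jR+Rn_jR^\perp),\qquad R^\perp n_jR\varphi=R^\perp(n_jV-Vn_j)\chi .$$
One query therefore changes $\langle n_j\rangle$ by at most $9\sqrt{\tau_{j-1}/N}$, so $\tau_j\le1+9Q\sqrt{\tau_{j-1}/N}$. Starting from $\tau_0\le2N$, Eq. (2) gives by induction
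$$\tau_j\le1+\tfrac{9\sqrt2}{72}T_j\le2T_j .\tag{5}$$

*Step 3: Each query makes little progress.* Take an optimal $\Gamma$ in (T4). Its spectrum is symmetric, so some real unit vector $v$ has $v^T\Gamma v=\|\Gamma\|$. Track
$$\mathcal P=\sum_{s,s'}\Gamma_{ss'}v_sv_{s'}\langle\varphi_s|\varphi_{s'}\rangle,$$
which starts at $\|\Gamma\|$. For any matrix $G$ and vectors $a_s,b_s$,
$$\Big|\sum_{s,s'}G_{ss'}v_sv_{s'}\langle a_s|b_{s'}\rangle\Big|\le\|G\|\Big(\sum_sv_s^2\|a_s\|^2\Big)^{1/2}\Big(\sum_sv_s^2\|b_s\|^2\Big)^{1/2}.\tag{6}$$

Use primes for input $s'$, and a subscript $x$ for the component with query label $x$. From $\mathcal U-\mathcal U'=-2[(V-V')V'^\dagger+V(V-V')^\dagger]$, $V^\dagger\mathcal U=-V^\dagger$ and Eq. (3),
$$\langle\varphi|\varphi'\rangle-\langle\mathcal U\varphi|\mathcal U'\varphi'\rangle=\sqrt{\frac2N}\sum_{x:\,s_x\ne s'_x}\Big[\langle(\mathcal U\varphi)_x|(Z-Z')P\chi'\rangle-\langle(Z-Z')P\chi|\varphi'_x\rangle\Big].$$
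Here $Z=Z_{s_x}$, $Z'=Z_{s'_x}$ and $P=P_{k-1}$ act on site $x$.

Expanding gives four terms of the form $\langle a_{s,x}|b_{s',x}\rangle$. In each term, one family has squared norms summing over $x$ to at most $1$. By Eqs. (4) and (5), the other sums to at most $18T_{k-1}$. Apply Eq. (6) with $G=\Gamma\circ\Delta_x$, followed by Cauchy–Schwarz over $x$. One query changes $\mathcal P$ by at most $24\sqrt{T_{k-1}/N}$. By Eq. (2), the total change is less than $D/3\le\|\Gamma\|/3$.

*Step 4: Success requires more progress.* Split each final state into its correct-output part $g_s$ and its incorrect-output part $b_s$, with $\|b_s\|\le1/3$. If $f(s)\ne f(s')$, then
$$\langle\varphi_s|\varphi_{s'}\rangle=\langle g_s|b_{s'}\rangle+\langle b_s|g_{s'}\rangle .$$
Equation (6) gives $|\mathcal P|\le2\|\Gamma\|/3$ at the end, which contradicts Step 3. ∎

## Appendix C: Proof of Theorem 2

### 1. Lower bound

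Let $\psi_\theta=(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$. For $b\in\{0,1\}$, let $\mu_b$ be uniform on the polygon $\theta=(2l+b)\pi/k$, $0\le l<k$, as in Ref. [1]. Averaging over a polygon removes all frequencies not divisible by $k$. Thus $M_{k-1}(\mu_0)=M_{k-1}(\mu_1)$, and
$$M_k(\mu_0)-M_k(\mu_1)=2^{1-k}\big(|0^k\rangle\langle1^k|+|1^k\rangle\langle0^k|\big).$$

Let $\mathcal R_b$ consist of $\lfloor N/k\rfloor$ copies of polygon $b$, padded with $|0\rangle$. These two ensembles are unitarily related, so their moments have equal Hilbert–Schmidt norm. Put $\kappa=k\lfloor N/k\rfloor/N\ge1/2$. Whenever state $x$ of $\mathcal E$ lies on polygon $s_x$ for all $x$,
$$\mathcal D^{(k)}(\mathcal E,\mathcal R_1)-\mathcal D^{(k)}(\mathcal E,\mathcal R_0)=\kappa\,2^{3-2k}\,(1-2|s|/N).$$
Two $\epsilon$-accurate estimates therefore distinguish Hamming weights that differ by $h=\lceil4^k\epsilon N\rceil\le N/4$. By (T4) and (T5), this problem has $\mathrm{Adv}=\Omega_k(1/\epsilon)$. After constant success amplification, Lemma 1 and Theorem 1 give the bound.

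### 2. Upper bound at fixed accuracy

The following lemma adapts the multicollision algorithm of Ref. [6].

**Lemma 2.** A circuit with $O(kN^{\alpha_k})$ queries prepares a purification of $M_k(\mathcal E)$ exactly.

*Proof.* Use Eq. (2) with $D=1$, and put $m_j=\lceil T_j\rceil$. Build lists $[N]=L_0\supseteq\dots\supseteq L_k$ with $|L_j|=m_j$. To extend $L_j$, use (T1) to project a fresh $\Psi$ onto the labels in $L_{j-1}\setminus L_j$. Measure the label and keep its state. Stage $j$ costs
$$\sum_{i=0}^{m_j-1}O\Big(\sqrt{N/(m_{j-1}-i)}\Big)=O\Big(m_j\sqrt{N/m_{j-1}}\Big)=O(N^{\alpha_k}).$$
By symmetry, the single label in $L_k$ is uniform, and we hold $k$ copies of its state. Defer the measurements. ∎

A SWAP test now estimates $a=\operatorname{Tr}[M_k(\mathcal E)M_k(\mathcal F)]$, and three such quantities give $\mathcal D^{(k)}$. This settles fixed $\epsilon$.

### 3. Upper bound at high accuracy

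Let $t=\lceil1/\epsilon\rceil\le N$. Partition the labels into $t$ groups with sizes $b_i\in[N/2t,2N/t]$. Let $\Psi_i$ be the normalized part of $\Psi$ in group $i$. On a separate register with an extra basis vector $\varnothing$, the unitary
$$G_i=\exp\big[\tfrac\pi2(|\Psi_i\rangle\langle\varnothing|-|\varnothing\rangle\langle\Psi_i|)\big]$$
generates group $i$.

**Lemma 3.** With exponents $c_i\in\{0,\pm1\}$ held in quantum registers, $\bigotimes_iG_i^{c_i}$ can be implemented to error $\delta$ with $O(t+\log(1/\delta))$ queries.

*Proof.* Put $C=\sum_ic_i|\Psi_i\rangle\langle\varnothing|_i$. Let $J_i$ be the known contraction that projects a fresh register onto group $i$, projects register $i$ onto $\varnothing$, and moves the fresh contents into register $i$. Then $C=J(\Psi\otimes I)$, where $J=\sum_ic_i\sqrt{N/b_i}\,J_i$.

The $J_i$ have orthogonal input supports, so $\|J\|^2\le\sum_iN/b_i\le2t^2$. Hence $i(C-C^\dagger)/(2\sqrt2\,t)$ is a block of an $O(1)$-query circuit. Apply (T2). ∎

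*One processor.* For group $i$ of $\mathcal E$ and group $j$ of $\mathcal F$, conjugate the $k$-copy SWAP by the two circuits of Lemma 2. This gives a reflection $B_{ij}$ that makes $O_k((N/t)^{\alpha_k})$ calls to group generators. Pad these circuits to a common length.

Let $Y$ be a one-qubit reflection with $\langle0|Y|0\rangle=1/2$, and set
$$B=\sum_{i,j}|ij\rangle\langle ij|\otimes B_{ij}\otimes Y,\qquad|g\rangle=\sum_{i,j}\frac{\sqrt{b_ib_j}}N|ij\rangle|0\rangle|0\rangle .$$
Then $\langle g|B|g\rangle=a/2$. For $\tau=O(1)$, (T2) multiplies $g$ by $e^{i\tau a}$ to error $N^{-10}$ with $O(\log N)$ uses of $B$.

*Parallel estimation.* Following the idea of Ref. [12], run $t$ processors in step. Control them on a uniform superposition of $m\in\{0,\dots,M-1\}$, where $M$ is a large constant times $t$, and use $\tau=m/t$. The total phase is $e^{ima}$. An inverse Fourier transform estimates $a$ to error $\epsilon/4$ with probability at least $0.99$.

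*Sharing queries.* Given $m$, the processors are in a product state. Before each use of $B$, a processor's state has the form $g\otimes\xi+Bg\otimes\zeta$. Since $|\langle g|B|g\rangle|\le1/2$, we have $\|\xi\|+\|\zeta\|\le2$. As $B$ preserves the indices, the processor requests any given group with probability at most $8/t$.

The probability that some group receives $\Lambda$ or more requests is thus at most $2t\,8^\Lambda/\Lambda!$. This is below $N^{-20}$ for a suitable $\Lambda=O(\log N)$. Up to negligible error, one layer of calls can therefore be routed coherently through $2\Lambda$ applications of Lemma 3 with $\delta=N^{-10}$. The total cost is $t(N/t)^{\alpha_k}\operatorname{polylog}N$. ∎

## Appendix D: Proof of Theorem 3

Partial traces show that $\omega_k$ is nonincreasing. If it did not tend to zero, compactness would give two pairs of measures with all moments equal but different values of $\Phi$. This is impossible, because moments determine a measure by the Stone–Weierstrass theorem.

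*Upper bounds.* Since $\omega_k<\epsilon$, compactness gives $\xi>0$ such that pairs with $\xi$-close $k$-th moments have $\Phi$-values within $2\epsilon$. Estimate both moments to error $\xi/2$ by tomography on $O(1)$ copies of each. Output the midpoint of the range of $\Phi$ over the consistent pairs.

A copy of $M_k$ costs $O(N^{\alpha_k})$ queries by Lemma 2. With samples, take the first label seen $k$ times. This label is uniform and appears after $O(N^{1-1/k})$ samples with any desired constant probability.

*Lower bounds.* Choose two pairs with equal $(k-1)$-st moments whose $\Phi$-values differ by more than $2\epsilon$. Draw all states independently from one pair or the other. The empirical measures converge in probability, so for large $N$ an estimator distinguishes the two cases.

For samples, the argument of Ref. [1] applies. The averaged inputs agree unless some label appears $k$ times. With $M$ samples, this has probability at most $2M^k/(k!N^{k-1})$.

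For queries, take independent lifts $z',z''$ of the two measures in a pair, and put $z=(z'\oplus z'')/\sqrt2$. By Lemma 1, the two resulting laws are $k$-matched. By (T1), $O(1)$ queries to $U_z$ implement a generator for either ensemble. Apply Theorem 1 to the strings $0^N$ and $1^N$. ∎

## Appendix E: Proof of Theorem 4

Put $\theta=\eta/6$. Fix $k\ge2$ such that $\alpha=\alpha_k$ satisfies $\alpha(2-\alpha)>3/4-\gamma$.

*Step 1: Flat and sparse probability vectors with equal moments.* Let $\lambda_r$ be the law of the empirical distribution $p$ of $r$ uniform draws from $[L]$. Let $\lambda_\infty$ be concentrated on the uniform vector. Grouping repeated draws gives
$$\mathbb E_{\lambda_r}\prod_{i=1}^mp(a_i)=\sum_\pi\frac{r(r-1)\cdots(r-|\pi|+1)}{r^m}\,L^{-|\pi|},$$
where $\pi$ ranges over partitions of $[m]$ on whose blocks $a$ is constant. As in Ref. [22], this is a polynomial in $1/r$ of degree at most $m$. Its value at $0$ is the corresponding moment of $\lambda_\infty$.

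Interpolate at $1/r$ for $r\in\{1,\dots,k-1,\infty\}$. Then $\lambda_{r_0}$ and a signed combination $\sum_rc_r\lambda_r$ have equal moments through degree $k-1$. The coefficients do not depend on $L$. As $r_0\to\infty$, $c_\infty$ tends to one and the others tend to zero.

Move the negative terms to the side of $\lambda_{r_0}$ and normalize. For a large constant $r_0$ and $L=\lceil r_0/\theta\rceil$, we obtain laws $\nu_0,\nu_1$ with equal moments through degree $k-1$ such that:

- under $\nu_0$, $p$ is uniform with probability at least $1-\theta$;
- under $\nu_1$, $p$ has at most $\theta L$ nonzero entries with probability at least $1-\theta$.

With independent uniform phases, the vectors $z=(e^{i\varphi_a}\sqrt{p(a)})_a$ then have $k$-matched laws.

*Step 2: A hard classical problem.* Set
$$d=\lceil2\theta^{-1}\ln N\rceil+2,\qquad K=d^{2(k-1)}+1,\qquad n=\lfloor N/(LK\ln N)\rfloor,$$
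and $\Sigma=[n]\times[L]$. Thus $n=N/\operatorname{polylog}N$. For $s\in\Sigma^N$ with histogram $h_s$, define:

- $f(s)=0$ if $h_s$ is within $3\theta$ of uniform in total variation;
- $f(s)=1$ if some set of at most $\theta|\Sigma|$ symbols has $h_s$-mass at least $1-3\theta$.

These cases are disjoint because $\theta<1/7$.

Draw $z_1,\dots,z_n$ independently from the vector law associated with $\nu_b$. Draw the entries of $s$ independently with probabilities $|z_y(a)|^2/n$. With probability $1-o(1)$, at most $2\theta n$ of the vectors are exceptional. The expected sampling error in total variation is at most $\sqrt{|\Sigma|/N}=o(1)$. Hence $f(s)=b$ with probability $1-o(1)$.

Two calls to the $n$-label generator $U_z$ simulate a query to this random string, by the recording construction of Ref. [9]. Keep $N$ registers initially in $\varnothing$. To query position $i$, apply $U_z$ to register $i$, add its basis symbol to the answer register, and apply $U_z$ again. After conjugation by $U_z^{\otimes N}$, this is an ordinary query to a string stored in $\Psi^{\otimes N}$. The simulation is therefore exact.

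Theorem 1, applied to $0^n$ and $1^n$, shows that $f$ needs $\Omega(n^\alpha)$ queries. By (T4),
$$\mathrm{Adv}(f)=\Omega(n^\alpha).\tag{7}$$

*Step 3: Hiding the symbols in separated designs.* We extend the two-design construction of Ref. [1]. By Carathéodory's theorem, some law on at most $K$ pure states in $\mathbb C^d$ has the Haar moment $M_{k-1}$. For each $\sigma\in\Sigma$, rotate this law by an independent Haar unitary to obtain $\mu_\sigma$. All these laws have the same $M_{k-1}$.

Two support states with different symbols have fidelity above $\theta$ with probability $(1-\theta)^{d-1}<N^{-2}$. There are at most $N/\ln N$ support states in total. We can therefore fix the rotations so that all such fidelities are at most $\theta$.

Let $\bar\mu$ be the average of the $\mu_\sigma$. Round it to an $N$-label ensemble $\mathcal R$ on its support, with $\mathrm{TV}(\mathcal R,\bar\mu)\le1/\ln N$. Given $s$, form $\mathcal E$ by drawing state $x$ independently from $\mu_{s_x}$.

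If $f(s)=0$, the mean of $\mathcal E$ is within $3\theta$ of $\bar\mu$. Its expected fluctuation in total variation is at most $(\ln N)^{-1/2}$. So $\mathrm{TV}(\mathcal E,\mathcal R)\le4\theta\le\eta$ with probability $1-o(1)$.

If $f(s)=1$, some set of symbols has mass at least $1-3\theta$ in $\mathcal E$ and at most $2\theta$ in $\mathcal R$. Every coupling moves mass at least $1-5\theta$ between different symbols. Hence $W\ge(1-\theta)(1-5\theta)\ge1-\eta$.

*Step 4: The second transfer.* After constant success amplification, robust discrimination computes $f$. Lemma 1, Theorem 1 and Eq. (7) give
$$Q=\Omega\big(N^\alpha n^{\alpha(1-\alpha)}\big)=\Omega(N^{3/4-\gamma}).$$
The construction embeds in every larger dimension. The claim for $W$ follows from $W\le\mathrm{TV}$. ∎

## Appendix F: Proof of Theorem 5

Merge the two generators into one with $2N$ labels. Lemmas 4–6 are written for a generator with $N$ labels. Distances between labels mean distances between their states.

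### 1. Reflecting about many labels at once

Fix a known set $S$ of labels and an integer $K$. Give each $x\in S$ a site $\bigoplus_{j=0}^K\mathcal V^{\otimes j}$, where $\mathcal V$ is the space containing $z_x$. Define
$$|H_\vartheta\rangle=\bigotimes_{x\in S}\Big(\cos\vartheta\,|\mathrm{empty}\rangle+\frac{\sin\vartheta}{\sqrt K}\sum_{j=1}^K|z_x\rangle^{\otimes j}\Big).$$

**Lemma 4.** For $0\le\vartheta\le\pi/4$, a NOT controlled on $H_\vartheta$ costs $O(K\sqrt N\log N)$ queries, with error $N^{-10}$. For $\vartheta=N^{-1/4}$, the state can be prepared with $O(N^{1/4})$ such operations.

*Proof.* Put $u=\tan\vartheta/\sqrt K\le1$. On site $x$, define
$$A_x(\xi_0,\dots,\xi_K)=(0,\ \xi_1-uz_x\xi_0,\ \xi_2-z_x\otimes\xi_1,\ \dots,\ \xi_K-z_x\otimes\xi_{K-1}).$$
Its kernel is spanned by the $x$-th factor of $H_\vartheta$. A vector $(0,y_1,\dots,y_K)$ has the preimage $\xi_0=0$, $\xi_j=\sum_{i=1}^{j}z_x^{\otimes(j-i)}\otimes y_i$, whose norm is at most $K\|y\|$. So the nonzero singular values of $A_x$ are at least $1/K$.

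Let $A=N^{-1/2}\sum_{x\in S}|x\rangle\otimes A_x$. The terms of $A^\dagger A=N^{-1}\sum_xA_x^\dagger A_x$ act on different sites. Thus $\ker A$ is spanned by $H_\vartheta$, and the nonzero singular values of $A$ are at least $1/(K\sqrt N)$.

The part of $A$ that does not involve $z$ is a known contraction. The other part creates $\Psi$ and then applies a known contraction. Controlled on the label $x\in S$, this contraction appends the new copy to site $x$, with weight $u$ if the site is empty and weight $0$ if it is full. Hence $A/2$ is a block of a one-query circuit, and (T3) applies.

For preparation, start from the known state $H_0$ and increase $\vartheta$ in $\lceil N^{1/4}\rceil$ equal steps $\Delta\le N^{-1/2}$. Consecutive states have the known overlap $\cos^{|S|}\Delta\ge1/2$. By (T1), each step takes $O(1)$ controlled operations. ∎

### 2. Finding a nearby state

Call a procedure with input label $y$ *label-blind* if, with its other inputs fixed, its output law depends on $y$ only through the state $\psi_y$.

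**Lemma 5.** Suppose one label $x_*\in S$ is within distance $r$ of $y$, and all other labels of $S$ are at distance at least $r+w$. Then $x_*$ can be found with probability $1-o(1)$ using $N^{3/4}\operatorname{poly}(1/w,\log N)$ queries. The procedure is label-blind whether or not the promise holds.

*Proof.* Take $K=O(w^{-4}\log N)$ and $\vartheta=N^{-1/4}$. Prepare $H_\vartheta$ and a reference $z_y^{\otimes K}$. By (T1), preparing the reference or controlling on it costs $O(K\sqrt N)$ queries and is exact.

When site $x$ is full, pair its $K$ system registers with those of the reference. The $K$ SWAP operators commute. Let $\Theta_x$ project onto the event that the site is full and their average exceeds the midpoint of $1-r^2$ and $1-(r+w)^2$. By Hoeffding's inequality, this test errs on the product state with probability at most $N^{-20}$.

Consider the span of the vectors $\big(\bigotimes_xz_x^{\otimes j_x}\big)\otimes z_y^{\otimes K}$. On this span, $\prod_x(I-2\Theta_x)$ is within $2N^{-9}$ of the reflection that marks "site $x_*$ is full". That event has the known amplitude $\sin\vartheta/\sqrt K$.

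By (T1) and Lemma 4, $O(\sqrt K N^{1/4})$ iterations amplify the event, each costing $O(K\sqrt N\log N)$ queries. The ideal evolution stays in the span, so the errors add up to $o(1)$. Measuring the $\Theta_x$ then identifies $x_*$.

The reference is touched only by SWAPs on its system registers and by exact rotations about itself. Since $\psi_y$ is pure, the purifying registers factor out. The procedure is therefore label-blind. ∎

**Lemma 6.** There is a label-blind procedure $\mathrm{Find}(y,S,r)$ using $N^{3/4}\operatorname{poly}(1/r,\log N)$ queries. Except with probability $1/N$, it either returns a label of $S$ within $2r$ of $y$, or correctly reports that none lies within $r$.

*Proof.* We use isolation by subsampling [23]. Let $m=\lceil\log_2N\rceil$, and let $c_i$ count the labels of $S$ within $r(1+i/2m)$ of $y$, for $0\le i\le m$. If $c_0\ge1$, then $c_{i+1}\le2c_i$ for some $i$.

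Retain each label with a dyadic probability $p$ satisfying $1/4<pc_{i+1}\le1/2$. With probability $c_ip(1-p)^{c_{i+1}-1}\ge1/16$, the promise of Lemma 5 holds with $w=r/2m$.

Try every $i$ and every dyadic $p\ge1/4N$, repeating each choice $O(\log N)$ times. Check each candidate with fresh SWAP tests that accept distance at most $3r/2$ and reject distance above $2r$, with error $N^{-2}$. Return the first accepted candidate, or "none". ∎

We will make $N^{o(1)}$ calls to Find. At a total cost of $o(1)$ in success probability, condition every call on giving a valid answer. Validity depends on $y$ only through $\psi_y$, so the conditioned procedure is still label-blind.

### 3. Comparing the ensembles

*Step 1: Random landmarks.* Fix a small constant $\theta$. Put
$$J=\lceil\sqrt{\log_2N}\rceil,\qquad L=\lceil\log_22N\rceil,\qquad r_j=\theta\,6^{-j}\quad(0\le j\le J).$$
As in Bourgain's embedding [24], draw sets $S_l$ for $0\le l\le L$, each containing every label independently with probability $2^{-l}$. Write $B(x,r)$ for the set of labels within $r$ of $x$.

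A union bound and Markov's inequality show that, with probability $0.99-o(1)$:

1. every ball $B(x,r_j)$ with more than $4\cdot2^l\ln N$ labels meets $S_l$;
2. $\sum_l2^l|S_l|\le200N(L+1)$.

Fix such sets.

*Step 2: Assigning a cell.* Given $x$, run $\mathrm{Find}(x,S_l,r_j)$ for all $j$ and $l$. Let $l_j$ be the largest $l$ for which a label is returned at radius $r_j$. It exists because $x\in S_0$.

By telescoping, some $j\ge1$ has $l_{j-1}-l_j\le L/J$. Take the first such $j$, put $l=l_j$, and let $c\in S_l$ be the returned label. The *cell* of $x$ is $C=(j,l,c)$.

Property 1 gives $|B(x,r_{j-1})|\le8\cdot2^{l_{j-1}}\ln N$, and this is trivial if $l_{j-1}=L$. Since $r_{j-1}=6r_j$, the triangle inequality yields
$$\operatorname{dist}(x,c)\le2r_j,\qquad|B(c,4r_j)|\le\Lambda2^l,\qquad\Lambda=8\cdot2^{L/J}\ln N.\tag{8}$$

Let $p$ and $q$ be the laws of the cell of a random label of $\mathcal E$ and of $\mathcal F$, respectively. The assignment is label-blind, so $\mathrm{TV}(p,q)\le\mathrm{TV}(\mathcal E,\mathcal F)$. Two labels assigned the same cell are within $4r_1\le\theta$ of each other. Coupling the cells optimally, and then drawing labels conditional on their cells, gives
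$$W(\mathcal E,\mathcal F)-\theta^2\le\mathrm{TV}(p,q)\le\mathrm{TV}(\mathcal E,\mathcal F).\tag{9}$$

*Step 3: Estimating the weight of a cell.* Put $G=200J(L+1)$ and $\bar p=(p+q)/2$. By property 2, the sum of $2^l$ over all possible cells is at most $NG$. Call a cell *heavy* if $\bar p(C)\ge\theta2^l/(NG)$. The other cells have total $\bar p$-mass at most $\theta$.

For a sampled cell $C=(j,l,c)$, one trial proceeds as follows.

1. Draw a fresh set $R$ of labels at rate $2^{-l}$.
2. Call $\mathrm{Find}(c,R,2r_j)$ repeatedly, removing each returned label, until it reports "none".
3. Assign a fresh cell to each listed label. For each ensemble, count the labels that receive $C$.

By Eq. (8), the list has expected length at most $\Lambda$, and no unlisted label of $R$ could receive $C$. The two counts are therefore distributed as sums of independent Bernoulli variables, with means $N2^{-l}p(C)$ and $N2^{-l}q(C)$.

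For a heavy cell, these means sum to at least $2\theta/G$. By Chebyshev's inequality, $O_\theta(G)$ trials estimate both to within $\theta$ times their sum, with probability at least $1-\theta$.

*Step 4: The decision.* We use the identity [15]
$$\mathrm{TV}(p,q)=\mathbb E_{C\sim\bar p}\,\frac{|p(C)-q(C)|}{p(C)+q(C)} .$$
Step 3 gives a $[0,1]$-valued estimate of the ratio whose expected error over $C\sim\bar p$ is $O(\theta)$. Averaging over $O(\theta^{-2})$ cells estimates $\mathrm{TV}(p,q)$ to error $O(\theta)$ with probability at least $0.99$. For $\theta$ small compared with $b-a$, Eq. (9) decides the problem.

The expected number of calls to Find is $O_\theta(G\Lambda JL)=2^{O(\sqrt{\log N})}$. Each costs $N^{3/4}\operatorname{poly}(6^J,\log N)$ queries. Stopping after $100$ times this bound on the expected number of calls leaves the total failure probability below $1/9$ for large $N$. ∎

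## References

[1] J. Yao, P. Li, X. Chen and Q. Zhuang, Hierarchy of discriminative power and complexity in learning quantum ensembles, arXiv:2601.22005.

[2] B. Zhang, P. Xu, X. Chen and Q. Zhuang, Phys. Rev. Lett. **132**, 100602 (2024).

[3] J. Yao and Q. Zhuang, Hypothesis testing between quantum ensembles, arXiv:2608.21321.

[4] M. McGinley, Postselection-free learning of measurement-induced quantum dynamics, arXiv:2310.04156.

[5] H.-Y. Wang, Relieving the post-selection problem by quantum singular value transformation, arXiv:2504.00108.

[6] Q. Liu and M. Zhandry, On finding quantum multi-collisions, EUROCRYPT (2019); A. Hosoyamada, Y. Sasaki, S. Tani and K. Xagawa, Improved quantum multicollision-finding algorithm, PQCrypto (2019).

[7] S. Apers, F. Magniez, S. Sen and D. Szabó, Quantum property testing in sparse directed graphs, arXiv:2410.05001.

[8] C. Kayal, F. Magniez, S. Sen and D. Szabó, Quantum query lower bounds from classical moment matching, arXiv:2611.05117.

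[9] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).

[10] M. Bun, R. Kothari and J. Thaler, The polynomial method strikes back, STOC (2018).

[11] A. Belovs, Learning-graph-based quantum algorithm for k-distinctness, FOCS (2012); Tight quantum lower bound for k-distinctness, arXiv:2604.05133.

[12] K. Oshio, K. Wada and N. Yamamoto, Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit, arXiv:2508.06121.

[13] R. Somma and S. Boixo, Spectral gap amplification, SIAM J. Comput. **42**, 593 (2013).

[14] P. Wocjan and A. Abeyesinghe, Speedup via quantum sampling, Phys. Rev. A **78**, 042336 (2008).

[15] S. Bravyi, A. Harrow and A. Hassidim, Quantum algorithms for testing properties of distributions, arXiv:0907.3920.

[16] G. Brassard, P. Høyer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. **305**, 53 (2002).

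[17] G. H. Low and I. Chuang, Hamiltonian simulation by qubitization, Quantum **3**, 163 (2019).

[18] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, arXiv:1806.01838.

[19] P. Høyer, T. Lee and R. Špalek, Negative weights make adversaries stronger, STOC (2007); T. Lee, R. Mittal, B. Reichardt, R. Špalek and M. Szegedy, Quantum query complexity of state conversion, FOCS (2011).

[20] A. Nayak and F. Wu, The quantum query complexity of approximating the median and related statistics, STOC (1999).

[21] H. Weyl, *The Classical Groups* (Princeton University Press, 1939).

[22] M. Zhandry, How to construct quantum random functions, FOCS (2012).

[23] L. Valiant and V. Vazirani, NP is as easy as detecting unique solutions, Theor. Comput. Sci. **47**, 85 (1986).

[24] J. Bourgain, On Lipschitz embedding of finite metric spaces in Hilbert space, Israel J. Math. **52**, 46 (1985).
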